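# Faster than root-n rates and a sharp efficiency bound in functional single index models with time-invariant covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a functional single-index model the link may change with time. We show that, for time-invariant covariates, this can make the index estimable faster than $n^{-1/2}$. Split the response into frequency bands with dimensions $d_j$ and signal-to-noise ratios $\rho_j$, and put $J_n=\sum_j\min(\rho_j,n\rho_j^2/d_j)$. We assume a regular covariate density, signal in the lowest band, an approximately flat error spectrum within bands, and Hölder smoothness $s>1$ in the index, relative to the amplitude of each band. With wavelet bands, suitably summable spectra and $N\le n^2$ uniformly distributed measurement times per subject, the minimax rate is $(nJ_n)^{-1/2}$. It is attained without knowing the signal or noise levels.

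For a common design, Gaussian errors that are white within bands, and growth conditions on $J_n$, we obtain the exact constant. The estimator is asymptotically normal, and it is locally asymptotically minimax over links that nearly agree up to rotations within bands. The bound can be positive when the classical information is infinite. For complete curves with power-law spectra and a link $\Delta$ derivatives smoother in time than the errors, the rate is $n^{-1/(4\Delta)}$ for $1/4<\Delta<1/2$. For $\Delta<1/4$ the error is at most $n^{-s-1/2}$, up to logarithms.

## 1. Introduction

For a scalar response $Y$ and a covariate $Z\in\mathbb R^p$, $p\ge2$, the single-index model

$$\mathbb E(Y|Z)=m(\beta^TZ)\tag{1.1}$$

combines an unknown link $m$ with a unit vector $\beta$. Under regularity conditions $\beta$ can be estimated at the rate $n^{-1/2}$, for instance by semiparametric least squares [Härdle, Hall and Ichimura (1993)] or by minimum average variance estimation [Xia et al. (2002)]. Jiang and Wang (2011) carried the latter method over to longitudinal responses and allowed the link to depend on time. For time-invariant covariates their model is

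$$\mathbb E\{Y(t)|Z\}=\mu(t,\beta^TZ),\qquad t\in[0,1],\tag{1.2}$$

and their limit theorem again has the rate $n^{-1/2}$.

We ask how accurately $\beta$ can be estimated in (1.2) from $n$ subjects with $N$ measurements each. Two answers suggest themselves. The first is $n^{-1/2}$, since each subject supplies one covariate value, and since mean estimation stops improving at this rate once the curves are densely sampled [Cai and Yuan (2011), Zhang and Wang (2016)]. The second is the semiparametric information bound. We show that both can be wrong by a power of $n$.

A dynamic link can carry the index at high frequencies, where the within-subject error is weak. The time profile of that signal is unknown, however, and must be learned from the same subjects. A band of dimension $d_j$ and signal-to-noise ratio $\rho_j$ turns out to contribute $\min(\rho_j,n\rho_j^2/d_j)$ per subject. Write $J_n$ for the sum of these contributions.

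We work with a regular covariate density, relative Hölder smoothness $s>1$ in each band, an approximately flat error spectrum within bands, and signal in the lowest band. Suppose also that $J_n=o\{(n/\log^2n)^{2s}\}$ and that the first $n^{1/4}$ bands carry asymptotically all of $J_n$. Then the minimax rate is $(nJ_n)^{-1/2}$, and one adaptive estimator attains it. This holds for common designs and, under localization and summability conditions, for uniformly distributed measurement times. For common designs with Gaussian errors that are white within bands, we also find the best asymptotic variance when the orientation of the link within bands is unknown. We give an estimator that attains this variance, together with confidence ellipsoids.

Several earlier results are related. Chen et al. (2015) obtain rates faster than $n^{-1/2}$ in dense longitudinal index models with time-varying covariates, under high-level conditions on the information. Datta and Stein (2025) determine when a rough covariate field identifies a slope from a single realization. Here the covariates do not vary within subjects. The source of the gain is closer to near-perfect classification of curves [Delaigle and Hall (2012), Berrendero, Cuevas and Torrecilla (2018)].

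For one band and a linear link, the quantity $\min(\rho,n\rho^2/d)$ is familiar from singular subspace estimation [Cai and Zhang (2018)]. Its sharp form has an analogue in regression with many instruments [Bekker (1994), Chioda and Jansson (2009)]. Dalalyan, Golubev and Tsybakov (2006) showed that the risk of estimating a derivative determines the second-order risk in shift estimation. In (1.2) the corresponding effect determines the rate and the leading constant. We are not aware of an earlier minimax rate or efficiency bound for an unknown dynamic link in this regime.

Section 2 constructs the estimator and Section 3 gives its theory. Section 4 works out examples, and Section 5 discusses limitations. The assumptions and proofs are in the Appendices.

## 2. Methodology

Put $U_i=\beta^TZ_i$. We consider two sampling schemes.

*Design C (common design).* The response $Y_i$ is observed as an element of $\mathcal H=\mathbb R^N$, for a common grid, or of $\mathcal H=L^2[0,1]$, for complete curves. The latter case is written $N=\infty$.

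*Design R (random times).* With $\mathcal H=L^2[0,1]$ and independent uniform times $T_{il}$, we observe

$$Y_i(T_{il})=\mu(T_{il},U_i)+X_i(T_{il})+e_{il},\qquad l=1,\dots,N,$$

where $X_i$ is a random curve and $e_{il}$ is a measurement error.

Fix an orthogonal decomposition $\mathcal H=\bigoplus_{j\ge0}H_j$ into finitely or countably many *bands* of finite dimensions $d_j\ge\max(1,j)$. Wavelet levels are the main example. Let $P_j$ project onto $H_j$, and identify $H_j$ with $\mathbb R^{d_j}$ through an orthonormal basis $\psi_j=(\psi_{jk})_k$. Set $Y_{ij}=P_jY_i$ in design C and $Y_{ij}=N^{-1}\sum_lY_i(T_{il})\psi_j(T_{il})$ in design R. In both cases,

$$Y_{ij}=\mu_j(U_i)+\varepsilon_{ij},\qquad \mu_j(u)=P_j\mu(\cdot,u),\qquad\mathbb E(\varepsilon_{ij}|Z_i)=0.$$

Let $v_j>0$ be the noise level per coordinate, in the sense of assumption A.3. In design R it is $\lambda_j+1/N$, where $\lambda_j$ is the level of the covariance of $X_i$ on $H_j$ (Lemma D.3). Define

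$$m_j=\sup_{|u|\le1}|\mu_j'(u)|,\qquad\rho_j=\frac{m_j^2}{v_j},\qquad J_n=\sum_j\min\Big(\rho_j,\frac{n\rho_j^2}{d_j}\Big).\tag{2.1}$$

The estimator uses only the bands $j<n^{1/4}$. A star, as in $J_n^*$, denotes a sum restricted to these bands. Throughout, $r=\lceil s\rceil$ and $a=\min(s-1,1)$. A scalar added to a matrix stands for that multiple of the identity.

### 2.1. Estimation

Given a current unit vector $b$, put $W_i=b^TZ_i$ and $V_i=Z_i-bW_i$. Cut $[-1,1]$ into $M=\lceil n^\omega\rceil$ equal *slices*, where $\omega>0$ is small, and let $k(i)$ be the slice containing $W_i$. For a sample of size $n'$, cut each slice into $\lceil n'/(M\log n)\rceil$ equal *cells*. Let $\Pi$ take residuals from least squares on polynomials in $W$ of degree less than $r$, separately in each cell. Write $\tilde V=\Pi V$. Partial residuals of this kind go back to Speckman (1988).

One *round* uses three auxiliary samples of size $n_1=\lfloor n/\log n\rfloor$. It also uses a gradient sample and an update sample, each of size $n_0\ge n_1$. In a *split* round all five are disjoint. In an *unsplit* round the last two coincide.

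From the first auxiliary sample compute

$$\hat v_j=(n_1d_j)^{-1}\sum_i|(\Pi Y_{\cdot j})_i|^2,$$

and standardize all responses by $y_{ij}=Y_{ij}/\hat v_j^{1/2}$.

For any sample, form the $d_j\times M$ matrix with $k$th column $\hat p_k^{1/2}(\bar y_{kj}-\bar y_j)$. Here $\hat p_k$ is the proportion of subjects in slice $k$, $\bar y_{kj}$ is their mean response and $\bar y_j$ is the overall mean. An empty slice gives a zero column. Call this matrix $D_j'$, $D_j''$ and $D_j$ for the second auxiliary, third auxiliary and gradient samples, respectively. With $\tau_j=d_j/n_0$, put

$$\hat K_j=\big[\tfrac12(D_j'^TD_j''+D_j''^TD_j')\big]_+,\qquad\hat\Omega_j=\hat K_j(\hat K_j+\tau_j)^{-1},\qquad A_j=D_j\hat\Omega_j,$$

where $[\cdot]_+$ is the positive semidefinite part. This is matrix shrinkage in the manner of Efron and Morris (1972).

Derivatives are estimated by difference quotients. Let $k'=k+2$ if $k\le M-2$, and $k'=k-2$ otherwise. With coordinate vectors $\mathbf e_k$, and with proportions and slice means from the second auxiliary sample, set

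$$c_k=\frac{\hat p_{k'}^{-1/2}\mathbf e_{k'}-\hat p_k^{-1/2}\mathbf e_k}{\bar W_{k'}-\bar W_k},\qquad\hat\iota_k=\sum_jc_k^T\hat\Omega_j\hat K_jc_k.$$

Thus $A_jc_k$ is a shrunken estimate of the standardized derivative of the link in band $j$ and slice $k$. On the update sample compute

$$\hat I=\sum_i\hat\iota_{k(i)}\tilde V_i\tilde V_i^T,\qquad\hat\eta=\hat I^+\sum_i\tilde V_i\sum_j\langle A_jc_{k(i)},y_{ij}\rangle,\qquad b_{\rm new}=\frac{b+\hat\eta}{|b+\hat\eta|}.\tag{2.2}$$

Here $^+$ is the Moore–Penrose inverse. If any quantity is undefined, the round returns $b$.

### 2.2. Algorithm

Each step and each round uses new subjects.

1. Take $n_1$ subjects. In each grid cube of side $n^{-1/(2p+4)}$ inside the unit ball, regress $Y_{i0}$ on $Z_i$ with an intercept. Normalize the longest row among all the slope matrices to obtain $b$.
2. Perform $\lceil(s+1)/(a\omega)\rceil$ split rounds with $n_0=n_1$.
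3. Perform a last round with all remaining subjects. Call the result $\hat\beta_S$ if this round is split and $\hat\beta$ if it is unsplit.

### 2.3. Choice of tuning parameters

Any sufficiently small $\omega$, depending only on $p$ and $s$, can be used. The algorithm needs neither $(m_j)$ nor $(v_j)$, and no initial value has to be supplied.

## 3. Asymptotic results

Assumptions A.1–A.5 are listed in Appendix A. The model, the bands and $N$ may change with $n$, while $p$, $s$ and the constant $L$ in the assumptions stay fixed. The sign of $\beta$ is not identified. We therefore use the loss $d(b,\beta)=\min_\pm|b\pm\beta|$, and align signs when writing $b-\beta$.

Suppose that a split round starts at distance $\delta=|b-\beta|\le M^{-2}$. Appendix B shows that, under A.1–A.4,

$$|b_{\rm new}-\beta|=O_p\Big\{\frac n{n_0}(nJ_n^*)^{-1/2}+n_0^{-1/2}\Big(\frac{\log^2n}n\Big)^s+\delta M^{-a}\Big\},\tag{3.1}$$

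uniformly in $b$ and in the model. It also shows that step 1 has error $o_p(M^{-2})$. Put

$$r_n=(nJ_n^*)^{-1/2}+n^{-s-1/2}(\log n)^{2s}.$$

Iterating (3.1), we find that step 2 ends with $\delta=O_p(r_n\log n)$. In the last round $n_0\asymp n$ and $\delta M^{-a}=o_p(r_n)$. This proves the first result.

**Theorem 3.1.** *In either design, uniformly over models satisfying A.1–A.4,*

$$d(\hat\beta_S,\beta)=O_p\{(nJ_n^*)^{-1/2}+n^{-s-1/2}(\log n)^{2s}\}.$$

For the converse, prescribe noise levels $v_j$ and amplitudes $\bar m_j\ge0$, and compute $\bar J_n$ from them by (2.1). Let $\mathcal P$ be the class of models satisfying A.1–A.3 and $\bar m_j/L\le m_j\le L\bar m_j$ for all $j$.

**Theorem 3.2.** *In design C assume $\sum_j(\bar m_j^2+d_jv_j)<\infty$. In design R assume R.1, $v_j=\lambda_j+1/N$ and $\sum_j\bar m_j\{\log(2d_j)\}^{1/2}\le L_1$. If $L$ is large enough, depending only on $p$ and $L_1$, then there is an absolute constant $c>0$ such that, for all $n$ and $N$,*

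$$\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb P\big[d(\tilde\beta,\beta)\ge c\min\{1,(n\bar J_n)^{-1/2}\}\big]\ge\tfrac14 .$$

Hence $(n\bar J_n)^{-1/2}$ is the minimax rate in probability whenever A.4 holds, $\bar J_n^*\asymp\bar J_n$ and $\bar J_n\lesssim(n/\log^2n)^{2s}$. The last two conditions are automatic in design R when $d_j\asymp2^j$ and $N\le n^2$. Indeed, $\bar J_n\lesssim N$, and $\bar J_n-\bar J_n^*\lesssim nN^22^{-n^{1/4}}$.

We turn to the constant. Under the Gaussian assumption A.5, let $\Sigma_j=\operatorname{Cov}\mu_j(U)$ and define the *learnable information*

$$I_n=n\sum_j\frac1{v_j}\,\mathbb E\Big[\mu_j'(U)^T\Sigma_j\Big(\Sigma_j+\frac{d_jv_j}n\Big)^{-1}\mu_j'(U)\,\operatorname{Cov}(Z|U)\Big].\tag{3.2}$$

The usual semiparametric information is the same expression without the Wiener filter $\Sigma_j(\Sigma_j+d_jv_j/n)^{-1}$. By Lemmas D.1 and D.2, $I_n\beta=0$ and the other eigenvalues of $I_n$ have order $nJ_n$.

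**Theorem 3.3.** *Assume A.1, A.2, A.4 and A.5. Suppose that $J_n^*/J_n\to1$ and $J_n=o\{(n/\log^2n)^{2s}\}$. Then, for any nonzero $x=x_n\perp\beta$,*

$$\frac{x^T(\hat\beta-\beta)}{(x^TI_n^+x)^{1/2}}\xrightarrow{\mathscr D}N(0,1),\qquad(\hat\beta-\beta)^T\hat I(\hat\beta-\beta)\xrightarrow{\mathscr D}\chi^2_{p-1},$$

*where $\hat I$ is taken from the last round.*

The second limit gives confidence ellipsoids without knowledge of the rate.

The variance in Theorem 3.3 cannot be lowered, even if the error law is known and the link is known up to its orientation within bands and a small relative error. To state this, fix models $(\beta_0,\mu^0)$ with amplitudes $m_j^0$ and information $I_n$. Let $\mathcal N_n(\epsilon)$ consist of the models with the same covariate density and error law for which A.2 holds with constant $2L$, $|\beta-\beta_0|\le n^{-1/4}$, and

$$\sup_u|\mu_j'(u)-O_j(\mu_j^0)'(u)|\le\epsilon m_j^0\quad\text{for all }j,$$

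with some orthogonal maps $O_j$ of $H_j$.

**Theorem 3.4.** *Let the central models satisfy A.1, A.2, A.4, A.5 and $J_n<\infty$. For every $\epsilon>0$ and nonzero $x=x_n\perp\beta_0$,*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\beta}\sup_{\mathcal N_n(\epsilon)}\mathbb E\min\Big[K,\frac{\{x^T(\tilde\beta-\beta)\}^2}{x^TI_n^+x}\Big]\ge1 .$$

If the central models satisfy the growth conditions of Theorem 3.3, so does every sequence in $\mathcal N_n(\epsilon)$ for $\epsilon<1/2$. By Lemmas D.1(a) and D.2(c), the relative variation of (3.2) over $\mathcal N_n(\epsilon)$ vanishes as $n\to\infty$ and then $\epsilon\to0$. Thus $\hat\beta$ attains the bound in that limit.

## 4. Examples

### 4.1. Example I: Power-law spectra

Take wavelet bands on the interval [Cohen, Daubechies and Vial (1993)], so that $d_j\asymp2^j$. Suppose that

$$m_j\asymp2^{-j\alpha},\qquad v_j\asymp2^{-j(2\nu+1)}+1/N,\qquad\alpha,\nu>0.$$

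The link then has regularity $\alpha$ in time. The errors have regularity $\nu$, as does a Matérn process of order $\nu$. Put $\Delta=\alpha-\nu$.

**Corollary 4.1.** *Assume A.1–A.3, with $L$ large, in design R or for complete curves. The minimax rate is as follows, and $\hat\beta_S$ attains it.*

| Regularity gap | Sampling | Minimax rate |
|---|---|---|
| $\Delta>1/2$ | $N\le\infty$ | $n^{-1/2}$ |
| $\Delta=1/2$ | $N\le\infty$ | $[n\log\{1+\min(n,N)\}]^{-1/2}$ |
| $1/4<\Delta<1/2$ | $N\le\infty$ | $n^{-1/2}N^{-(1-2\Delta)/(4\nu+2)}+n^{-1/(4\Delta)}$ |
| $\Delta\le1/4$ | $N\le n^2$ | $n^{-1/2}N^{-(1-2\Delta)/(4\nu+2)}$ |

*For complete curves and $\Delta<1/4$, $d(\hat\beta_S,\beta)=O_p\{n^{-s-1/2}(\log n)^{2s}\}$.*

*Proof.* Let $Q=N^{1/(2\nu+1)}$. For $2^j\le Q$, the $j$th term of $J_n$ has order $\min\{2^{j(1-2\Delta)},n2^{j(1-4\Delta)}\}$. Beyond $Q$ the terms decrease geometrically. For $\Delta>0$ the two expressions cross at $2^j=n^{1/(2\Delta)}$, and for $\Delta\le0$ the first is always the smaller. Summation gives the entries of the table as $(nJ_n)^{-1/2}$.

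If $\Delta>1/4$, then $J_n\lesssim n$ and $J_n-J_n^*\to0$ for every $N$, so Theorems 3.1 and 3.2 match. They also match when $N\le n^2$. If $N=\infty$ and $\Delta<1/4$, then $J_n^*$ exceeds every power of $n$. ∎

For complete curves the exponent is therefore discontinuous. It tends to $1$ as $\Delta\downarrow1/4$, and it is at least $s+1/2>3/2$ below that point. For $1/4<\Delta\le1/2$ we have $\sum_j\rho_j=\infty$. The classical variance bound is then zero, while under A.5 Theorems 3.3 and 3.4 give a positive and attainable one.

### 4.2. Example II: Separable links

If $\mu(t,u)=\sum_k\vartheta_k(t)g_k(u)$ is a finite sum with $s$-Hölder functions $g_k$, then A.2 holds for all square integrable $\vartheta_k$. This follows from the equivalence of norms on the span of the $g_k'$. The link in the first simulation of Jiang and Wang (2011) is of this type.

For one product, with $\operatorname{Var}g(U)=1$ and $q_j=|P_j\vartheta|^2/v_j$, formula (3.2) becomes

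$$I_n=n\Big(\sum_j\frac{q_j^2}{q_j+d_j/n}\Big)\mathbb E\{g'(U)^2\operatorname{Cov}(Z|U)\}.$$

In a fixed model with $\sum_jq_j<\infty$, the sum converges to $\sum_jq_j$ and the classical bound is recovered.

## 5. Discussion and conclusions

A time-dependent link can change the order of the information about the index. Under the conditions of Section 3, the usable part of that information is described in order by (2.1) and exactly by (3.2).

The results have several limits. The covariates are time invariant, and the exact constant is proved only under A.5. We do not determine the minimax rate when $J_n\gg(n/\log^2n)^{2s}$, where Theorem 3.1 is only an upper bound. Assumption A.2 excludes singularities whose location in time moves with the index. The lower bounds treat the orientation within each band as unknown, so further structure, such as sparsity, might permit better rates. Finally, the repeated sample splitting was chosen for the proofs, and we have not studied its finite-sample cost.

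## Appendix A: Assumptions

Subjects are i.i.d. For a vector-valued $g$ on $[-1,1]$, let $\|g\|_{s-1}$ be the sum of the suprema of $|g|,\dots,|g^{(r-2)}|$ and the Hölder seminorm of order $s-r+1$ of $g^{(r-2)}$.

**A.1** $Z$ lies in the unit ball and has there an $L$-Lipschitz density $f$ with $1/L\le f\le L$.

**A.2** $\sum_jm_j^2<\infty$, and $\|\mu_j'\|_{s-1}\le Lm_j$ for every $j$.

**A.3** For all finitely supported sequences $h_j\in\mathbb R^{d_j}$, and for every $j$,

$$\operatorname{Var}\Big(\sum_j\langle\varepsilon_{ij},h_j\rangle\Big|Z_i\Big)\le L\sum_jv_j|h_j|^2,$$

$$\mathbb E(|\varepsilon_{ij}|^2|Z_i)\ge d_jv_j/L,\qquad\mathbb E(|\varepsilon_{ij}|^4|Z_i)\le L(d_jv_j)^2.$$

**A.4** $d_0\le L$ and $\rho_0\ge1/L$.

**A.5** The design is C, and the error is centered Gaussian, independent of $Z$, with covariance $\sum_jv_jP_j$.

Assumption A.5 implies A.3 with constant $3$. In design R, the following conditions imply A.3.

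**R.1** For all $j$ and all coefficients $x_k$, $\|\sum_kx_k\psi_{jk}\|_\infty\le L_1d_j^{1/2}\max_k|x_k|$. Also $\sum_jd_j\lambda_j\le L_1$.

**R.2** $|\mu|\le L_1$. Given $Z$, the curve $X$ is centered Gaussian with covariance between $L_1^{-1}\sum_j\lambda_jP_j$ and $L_1\sum_j\lambda_jP_j$. Given $(Z,X)$, the pairs $(T_l,e_l)$ are i.i.d. with $T_l$ uniform. Given $(Z,X,T_l)$, the error $e_l$ has mean zero, variance at least $1/L_1$ and fourth moment at most $L_1$.

## Appendix B: Proofs of (3.1) and Theorem 3.3

Constants in $\lesssim$ depend only on $p,s,L$. Matrix norms are operator norms unless marked $F$ for Frobenius. "With high probability" means with probability tending to one uniformly. Sums over $j$ run over $j<n^{1/4}$.

The letter $\Lambda$ denotes factors of the form $C(M\log n)^{C'}$, with $C'$ depending only on $p$. Only finitely many such factors occur. Choose $\omega<a/(4p+8)$ so small that each satisfies $\Lambda n^{-1/20}\le M^{-a}$ for large $n$.

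**The initial value.** Put $h=n^{-1/(2p+4)}$. By Bernstein's inequality, with high probability every cube contains at least $cn_1h^p$ subjects, and their empirical covariance is at least $ch^2$. The slope matrix in a cube with center $z$ is then $\mu_0'(\beta^Tz)\beta^T+O(m_0h^a)$ plus a centered noise term.

Given the covariates, the second moments of these noise terms sum to $O(v_0n_1^{-1}h^{-2p-2})=O(m_0^2h^2\log n)$. Some cube has a true row of length at least $cm_0$. The normalized longest row therefore has error $O_p(h^a\sqrt{\log n})=o_p(M^{-2})$.

We now analyze one round. Condition on $b$, and put $\bar\delta=\delta+(\log^2n/n)^s$.

**Step 1: The noise levels.** Condition on the covariates of the first auxiliary sample, and let $S_j=\Pi\{\mu_j(U_i)\}_i$. Since $|U_i-W_i|\le\delta$, Taylor's theorem gives $\|S_j\|_F^2\lesssim n_1m_j^2\bar\delta^2$. Also

$$n_1d_j\hat v_j=\|S_j\|_F^2+2\langle S_j,\varepsilon_{\cdot j}\rangle+\|\varepsilon_{\cdot j}\|_F^2-\|(1-\Pi)\varepsilon_{\cdot j}\|_F^2 .$$

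The second term has variance $O(v_j\|S_j\|_F^2)$. The third has mean of exact order $n_1d_jv_j$. The fourth is a sum of independent terms over cells, each consisting of at most $r$ squares $|\sum_iq_i\varepsilon_{ij}|^2$ with $\sum_iq_i^2=1$. Its mean is therefore $O(n_1d_jv_j/\log n)$. By A.3, the third and fourth terms have variance $O(n_1d_j^2v_j^2)$.

Fix $\epsilon>0$. By Chebyshev's inequality, except with probability $C_\epsilon/n_1$, the second term is at most $\|S_j\|_F^2+\epsilon n_1d_jv_j$ in absolute value and the last two are within $\epsilon n_1d_jv_j$ of their means. A union bound gives, with high probability and for all $j$,

$$v_j\lesssim\hat v_j\lesssim v_j+m_j^2\bar\delta^2/d_j.\tag{B.1}$$

Condition on values satisfying (B.1). Put

$$\theta_j=\frac{\mu_j}{\hat v_j^{1/2}},\qquad\xi_{ij}=\frac{\varepsilon_{ij}}{\hat v_j^{1/2}},\qquad\varrho_j=\frac{m_j^2}{\hat v_j},$$

$$\phi_j(x)=\min(x,x^2/\tau_j),\qquad J=\sum_j\phi_j(\varrho_j).$$

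The conditional covariance of $(\xi_{ij})_j$ has bounded operator norm. Since $\varrho_j\gtrsim\min(\rho_j,d_j/\bar\delta^2)$, and by A.4,

$$J\gtrsim\min\{(n_0/n)J_n^*,\ \bar\delta^{-2}\},\qquad J\gtrsim1.\tag{B.2}$$

**Step 2: The filter.** Let $\Theta_j$ be the population version of $D_j$, and put $K_j=\Theta_j^T\Theta_j$ and $\Omega_j=K_j(K_j+\tau_j)^{-1}$. Write

$$D_j=\Theta_j+B_j+E_j,$$

where $E_j$ is formed from the errors and $B_j$ depends only on the covariates.

The range of $\theta_j$ has diameter at most $2\varrho_j^{1/2}$, and $\mathbb E(\hat p_k^{1/2}-p_k^{1/2})^2\le1/n_0$. Hence

$$\|\Theta_j\|_F^2+\|B_j\|_F^2\lesssim\varrho_j,\qquad\mathbb E\|B_j\|_F^2\lesssim M\varrho_j/n_0.$$

The matrix $E_j$ has the conditionally independent columns $\hat p_k^{1/2}\bar\xi_{kj}$, multiplied on the right by the projection $\hat Q$ orthogonal to $(\hat p_k^{1/2})_k$. Given the covariates it is centered, and for any matrices $C_j$,

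$$\operatorname{Var}\Big(\sum_j\langle E_j,C_j\rangle\Big)\lesssim n_0^{-1}\sum_j\|C_j\|_F^2.\tag{B.3}$$

The same facts hold for $D_j'$ and $D_j''$, with $n_1$ in place of $n_0$.

Put $\zeta_j=\|\hat K_j-K_j\|$. Symmetrization and the positive part are contractions in Frobenius norm. Expanding the product of the two independent matrices gives

$$(\mathbb E\zeta_j^2)^{1/2}\le\Lambda\big\{\varrho_jn^{-1/2}+(\varrho_j/n)^{1/2}+d_j^{1/2}/n\big\}\le\Lambda\big(n^{-1/4}\varrho_j+n^{-3/4}d_j^{1/2}\big).$$

We have $\mathbb E\phi_j(\zeta_j)\le\phi_j\{(\mathbb E\zeta_j^2)^{1/2}\}$ and $\phi_j(cx)\le\max(c,c^2)\phi_j(x)$. It follows that

$$\sum_j\mathbb E\phi_j(\zeta_j)\le\Lambda(n^{-1/4}J+n^{1/4}n^{-1/2})\le\Lambda n^{-1/4}J .$$

Thus $\sum_j\phi_j(\zeta_j)\le n^{-1/5}J$ with high probability. Condition on auxiliary samples for which this holds.

We need three deterministic facts, in which $j$ is omitted. First,

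$$\|(K+\tau)^{1/2}(\hat\Omega-\Omega)\|^2\lesssim\phi(\zeta).\tag{B.4}$$

For $\zeta\le\tau$, this follows from $\hat\Omega-\Omega=\tau(K+\tau)^{-1}(\hat K-K)(\hat K+\tau)^{-1}$. For $\zeta>\tau$, use $\|(K+\tau)^{1/2}(1-\Omega)\|^2\le\tau$ and $\|(K+\tau)^{1/2}(1-\hat\Omega)\|^2\le\tau+\zeta$. Second,

$$\hat\Omega\hat K-\Omega K=\Omega(\hat K-K)+(1-\Omega)(\hat K-K)\hat\Omega .$$

Third, separating the cases $x\ge\tau$ and $x<\tau$ shows that

$$x\min(1,y/\tau)\le\phi(x)+\{\phi(x)\phi(y)\}^{1/2}.$$

Since $\|\Omega\|+\|\hat\Omega\|\lesssim\min\{1,(\varrho+\zeta)/\tau\}$, the last two facts and the Cauchy–Schwarz inequality yield

$$\sum_j\varrho_j\|\hat\Omega_j\|\lesssim J,\qquad\sum_j\|\hat\Omega_j\hat K_j-\Omega_jK_j\|\lesssim n^{-1/10}J.\tag{B.5}$$

Next let $h_j\in\mathbb R^{d_j}$ be functions of the covariates in the gradient and update samples, with $\mathbb E|h_j|^2\lesssim\varrho_j$. We claim that

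$$\mathbb E\Big|\sum_j(A_j-\Theta_j\Omega_j)^Th_j\Big|\le\Lambda n^{-1/10}J.\tag{B.6}$$

To see this, write $A_j-\Theta_j\Omega_j=\Theta_j(\hat\Omega_j-\Omega_j)+B_j\hat\Omega_j+E_j\hat\Omega_j$.

- By (B.4) and $\varrho_j\|\Omega_j\|\lesssim\phi_j(\varrho_j)$, the first part contributes at most $C\sum_j\{\phi_j(\varrho_j)\phi_j(\zeta_j)\}^{1/2}\lesssim n^{-1/10}J$.
- By (B.5), the second contributes at most $\Lambda n^{-1/2}J$.
- By (B.3) and (B.5), the third contributes at most $\Lambda(J/n)^{1/2}$.

This proves (B.6). The same decomposition, with $\mathbb E\|E_j\|_F^2\lesssim M\tau_j$ and (B.4), gives

$$\mathbb E\sum_j\|A_j-(\Theta_j+E_j)\Omega_j\|^2\le\Lambda n^{-1/5}J.\tag{B.7}$$

**Step 3: The update.** Every slice has probability at least $cM^{-(p+1)/2}$, and the means of $W$ in slices $k$ and $k'$ differ by at least $2/M$. With high probability, therefore, $|c_k|\le\Lambda$ and $c_k$ is within $n^{-1/4}$ of its population version, for all $k$. Include this event in the conditioning. Taylor expansion of the slice means gives, for $u$ in slice $k$,

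$$|\Theta_jc_k-\theta_j'(u)|\lesssim\varrho_j^{1/2}(M^{-a}+M\delta+n^{-1/4})\lesssim\varrho_j^{1/2}M^{-a}.\tag{B.8}$$

Since $\Theta_j\Omega_j=\Theta_j\Theta_j^T(\Theta_j\Theta_j^T+\tau_j)^{-1}\Theta_j$, it follows that

$$\sum_j\varrho_j^{1/2}|\Theta_j\Omega_jc_k|\lesssim J,\qquad\iota_k:=\sum_jc_k^T\Omega_jK_jc_k\lesssim J.\tag{B.9}$$

By (B.5), $|\hat\iota_k-\iota_k|\le\Lambda n^{-1/10}J$. Moreover, $\|\Theta_j\Theta_j^T-\operatorname{Cov}\theta_j(U)\|\lesssim\varrho_j/M^2$. Let $\iota^{(j)}$ be the function of Lemma D.2 for $(\theta_j,\tau_j)$. Lemmas D.2(c) and D.1 now give

$$\hat I=n_0\sum_j\mathbb E\{\iota^{(j)}(U)\operatorname{Cov}(Z|U)\}+o_p(n_0J).\tag{B.10}$$

We have $\hat Ib=0$. By Lemma D.2(a), the other eigenvalues of $\hat I$ have order $n_0J$ with high probability.

Put $\gamma=b^T\beta$ and $\eta=\beta-\gamma b$, so that $|\eta|\le\delta$ and $U_i=\gamma W_i+\eta^TV_i$. By (B.8),

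$$y_{ij}=\Theta_jc_{k(i)}\,\eta^TV_i+\{\theta_j(\gamma W_i)+R_{ij}\}+\xi_{ij},\qquad|R_{ij}|\lesssim\varrho_j^{1/2}\delta M^{-a}.$$

Insert these three terms in the sum that defines $\hat\eta$ in (2.2).

Within each slice, $\sum\tilde V_iV_i^T=\sum\tilde V_i\tilde V_i^T$. Applying (B.6) with $h_j=\Theta_jc_k$ for each $k$ shows that the first term contributes $\hat I\eta+O_p(n_0J\delta M^{-a})$.

For the second term, first replace $A_j$ by $\Theta_j\Omega_j$. Let $\ell\asymp\log n/n_0$ be the cell length. By (B.9), the function $w\mapsto\sum_j\langle\Theta_j\Omega_jc_k,\theta_j(\gamma w)\rangle$ is within $CJ\ell^s$ of a polynomial of degree less than $r$ on each cell of slice $k$. Lemma D.1(b) and (c) bound the contribution by

$$O_p\{J(n_0^{1/2}\ell^s+n_0\delta M^{-a})\}.\tag{B.11}$$

To control the replacement, apply (B.6) to each column of

$$(n_0^{1/2}\ell^s+n_0\delta M^{-a})^{-1}\sum_{i:k(i)=k}\{\theta_j(\gamma W_i)+R_{ij}\}\tilde V_i^T .$$

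These columns have second moment $O(\varrho_j)$, again by Lemma D.1. After summing over $k$, the replacement error is of smaller order than (B.11).

The third term is $S=\sum_i\tilde V_i\sum_j\langle A_jc_{k(i)},\xi_{ij}\rangle$. In a split round it is centered given the covariates and $(A_j)$, with second moment at most $C\sum_i|\tilde V_i|^2\sum_j|A_jc_{k(i)}|^2$. Given the covariates, (B.3) implies

$$\mathbb E\sum_j|(\Theta_j+E_j)\Omega_jc_k|^2\lesssim\sum_jc_k^T\Omega_j(K_j+\tau_j)\Omega_jc_k=\iota_k .$$

Together with (B.7), this gives $S=O_p\{(n_0J)^{1/2}\}$. We have shown that

$$\hat\eta-\eta=\hat I^+S+O_p(n_0^{-1/2}\ell^s+\delta M^{-a}).\tag{B.12}$$

Finally, $b+\eta=\beta+O(\delta^2)$ and $\hat\eta-\eta\perp b$, so

$$b_{\rm new}-\beta=\hat\eta-\eta+O(\delta^2+|\hat\eta-\eta|^2).\tag{B.13}$$

Combining these relations with (B.2) proves (3.1). ∎

**Step 4: Proof of Theorem 3.3.** In the last round $n_0/n\to1$ and $\delta=O_p\{(nJ_n)^{-1/2}\log n\}$. Hence $J_n\bar\delta^2=o_p(1)$.

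Each band has either $\rho_j\le J_n$ or $\rho_j/d_j\le1/n$. Thus $\max_j\rho_j\bar\delta^2/d_j=o_p(1)$. Under A.5 the third term in Step 1 has mean exactly $n_1d_jv_j$, so that step gives $\max_j|\hat v_j/v_j-1|=o_p(1)$. Since $J_n^*/J_n\to1$, (B.10) becomes

$$\hat I=I_n+o_p(nJ_n).$$

Separation of the gradient and update samples was used only to bound $S$. Relations (B.12) and (B.13) therefore remain valid.

The $\tilde V_i$ sum to zero in every slice. Given the covariates, the Gaussian variables $\sum_{i:k(i)=k}\xi_{ij}\tilde V_i^T$ are consequently independent of all slice means, and hence of $(A_j)$. Given the covariates and $(A_j)$, the vector $S$ is thus exactly centered Gaussian, with covariance

$$\sum_iq_{k(i)}\tilde V_i\tilde V_i^T,\qquad q_k=\sum_j\frac{v_j}{\hat v_j}|A_jc_k|^2 .$$

Given the covariates, the vectors $E_j\Omega_jc_k$ are independent over $j$. Their coordinates are i.i.d. normal with variance $(v_j/\hat v_j)|\hat Q\Omega_jc_k|^2/n_0$. The range of $\Omega_j$ is orthogonal to $(p_k^{1/2})_k$, so $|\hat Q\Omega_jc_k|=\{1+o_p(1)\}|\Omega_jc_k|$ uniformly.

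It follows that $\sum_j|(\Theta_j+E_j)\Omega_jc_k|^2$ has conditional mean $\{1+o_p(1)\}\iota_k$ and conditional variance at most $\Lambda J/n$. Chebyshev's inequality, a union bound and (B.7) give $\max_k|q_k-\hat\iota_k|=o_p(J)$.

The conditional covariance of $S$ is therefore $I_n+o_p(nJ_n)$. The remainders in (B.12) and (B.13) are $o_p\{(nJ_n)^{-1/2}\}$. Both $\hat I$ and $I_n$ have rank $p-1$, with nonzero eigenvalues of order $nJ_n$, so $\hat I^+=I_n^++o_p\{(nJ_n)^{-1}\}$. The two limits follow. ∎

## Appendix C: Proofs of Theorems 3.2 and 3.4

**Proof of Theorem 3.2.** We treat design R. For design C, set $\lambda_j=v_j$ and $1/N=0$, and omit the measurement errors. In this proof $\rho_j=\bar m_j^2/v_j$, and we may assume $\bar J_n<\infty$.

Let $Z$ be uniform on the ball and let $X$ be Gaussian with covariance $\sum_j\lambda_jP_j$. Draw the link from the prior

$$\mu(t,u)=u\,\vartheta(t),\qquad\vartheta=\sum_j\bar m_jd_j^{-1/2}\sum_kG_{jk}\psi_{jk},$$

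with independent standard normal $G_{jk}$. Divide the bands into four groups.

| | $n\rho_j\ge d_j$ | $n\rho_j<d_j$ |
|---|---|---|
| $\lambda_j\ge1/N$ | group 1 | group 2 |
| $\lambda_j<1/N$ | group 3 | group 4 |

A superscript $(g)$ denotes projection onto group $g$. Let $\Gamma$ be the covariance function of $\vartheta^{(4)}$. By R.1, $\Gamma(t,t)$ is bounded. Take $e_{il}=e_{il}'+e_{il}''$, where the two terms are conditionally independent centered normals with variances $1$ and $1+(1-U_i^2)\Gamma(T_{il},T_{il})$.

Chernoff's bound gives $\mathbb P(\chi_d^2/d\notin[L^{-2},L^2])\le2e^{-c_Ld}$, with $c_L\to\infty$ as $L\to\infty$. These probabilities are summable over the bands because $d_j\ge\max(1,j)$. In design R, $\mathbb E\|\vartheta\|_\infty$ is bounded by R.1 and the condition on $(\bar m_j)$. By Lemma D.3, for large $L$ the model lies in $\mathcal P$ with prior probability at least $0.9$.

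Compare the mixtures at $\beta$ and $\beta'$, where $d(\beta,\beta')=|\beta-\beta'|=\delta$. Their vectors of index values $\mathbf u,\mathbf u'\in\mathbb R^n$ satisfy

$$|\mathbf u-\mathbf u'|^2\le n\delta^2,\qquad\|\mathbf u\mathbf u^T-\mathbf u'\mathbf u'^T\|_F\le2n\delta.$$

If two covariance matrices $C,C'$ are at least $\lambda$, the sum of the two Kullback–Leibler divergences between the centered normal laws is

$$\tfrac12\operatorname{tr}\{C^{-1}(C'-C)C'^{-1}(C'-C)\}\le\|C-C'\|_F^2/(2\lambda^2).\tag{C.1}$$

Given the covariates and times, the data are a function of the following four independent components and of noise whose law does not involve $\beta$. Each sum below runs over the corresponding group.

1. The curves $U_i\vartheta^{(1)}+X_i^{(1)}$. Revealing $\vartheta^{(1)}$ bounds the divergence by $n\delta^2\sum\bar m_j^2/\lambda_j\le2n\delta^2\sum\rho_j$.

2. The curves $U_i\vartheta^{(2)}+X_i^{(2)}$. Each basis coefficient gives an independent normal vector in $\mathbb R^n$ with covariance $\lambda_j+\bar m_j^2\mathbf u\mathbf u^T/d_j$. By (C.1), the divergence is at most $Cn^2\delta^2\sum\rho_j^2/d_j$.

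3. The values $U_i\vartheta^{(3)}(T_{il})+e_{il}'$. Revealing $\vartheta^{(3)}$ and averaging over the times gives the bound $nN\delta^2\sum\bar m_j^2\le2n\delta^2\sum\rho_j$.

4. The values $U_i\vartheta^{(4)}(T_{il})+e_{il}''$. Their covariance matrix is at least the identity. Its diagonal, $1+\Gamma(T_{il},T_{il})$, does not depend on $\beta$. Each off-diagonal entry involves two independent times, and $\iint\Gamma^2=\sum\bar m_j^4/d_j$. By (C.1), the expected divergence is at most $Cn^2N^2\delta^2\sum\bar m_j^4/d_j\le C'n^2\delta^2\sum\rho_j^2/d_j$.

The total divergence is at most $Cn\bar J_n\delta^2$. Take $\delta=c'\min\{1,(n\bar J_n)^{-1/2}\}$ with $c'$ small. By Pinsker's inequality, the mixtures are within $1/4$ in total variation. Any estimator therefore errs by at least $\delta/2$ with probability at least $3/8$ under one of them. Subtracting the prior mass outside $\mathcal P$ leaves more than $1/4$. ∎

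**Proof of Theorem 3.4.** Here $U=\beta_0^TZ$, $\theta_j=\mu_j^0/v_j^{1/2}$, $\tau_j=d_j/n$ and $\phi_j=\min(\rho_j,\rho_j^2/\tau_j)$. Let $\iota^{(j)}$ be the function of Lemma D.2. Fix a small $h>0$. We write $o_h(1)$ for quantities that vanish as $n\to\infty$ and then $h\to0$.

*A submodel.* Put $z=I_n^+x/|I_n^+x|$ and $I=z^TI_nz\asymp nJ_n\gtrsim n$. For a fixed $K_1$, let

$$\beta_t=\beta_0\cos t+z\sin t,\qquad|t|\le R:=K_1I^{-1/2}.$$

The function $\kappa(u)=\mathbb E(z^TZ|U=u)$ is Lipschitz and vanishes at $\pm1$. Choose a smooth $\tilde\kappa$, compactly supported in $(-1,1)$, with $|\tilde\kappa-\kappa|\le h$ and with derivative bounds independent of $n$. For large $n$, the map $\chi_t(u)=u-t\tilde\kappa(u)$ is a diffeomorphism of $[-1,1]$.

Put $u_i=\chi_t(\beta_t^TZ_i)$, and let a dot denote $d/dt$. By Lemma D.1(a), uniformly in $|t|\le R$,

$$u_i=U_i+o(1),\qquad\dot u_i=z^TZ_i-\tilde\kappa(U_i)+o(1),\qquad|\mathbb E(\dot u_i|u_i)|\le h+o(1).\tag{C.2}$$

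Call a band *small* if $d_j\le n^{1/4}$, and give it the standardized link $\theta_j\circ\chi_t$.

For any other band, project $\theta_j-\mathbb E\theta_j(U)$ onto the span of the values of $\theta_j'$ on a fine grid. By A.2, the resulting function $g_j$ can be made to satisfy $|g_j'-\theta_j'|\le h\rho_j^{1/2}$, with a span of dimension at most $M_h$, independent of $j$ and $n$. Give this band the link $G_jg_j\circ\chi_t$. Here the $G_j$ are independent maps from these spans into $\mathbb R^{d_j}$, with i.i.d. $N(0,1/d_j)$ entries.

By Bernstein's inequality for the entries of $G_j^TG_j$, the map $G_j$ is within $h$ of an isometry except with probability $C_he^{-c_hd_j}$. The sum of these probabilities tends to zero, because $d_j\ge\max(j,n^{1/4})$. Projection does not increase the norm in A.2, and composition with $\chi_t$ multiplies it by at most $1+o(1)$. For small $h$, therefore, the whole submodel lies in $\mathcal N_n(\epsilon)$ with prior probability $1-o(1)$.

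*Its information.* Integrate out the $G_j$. Given the covariates, the bands are independent.

A small band has Fisher information $\sum_i\dot u_i^2|\theta_j'(u_i)|^2$ for $t$. If $\rho_j\ge n^{-1/2}$, Lemma D.2(b) replaces $|\theta_j'(u_i)|^2$ by $\iota^{(j)}(U_i)+o(\phi_j)$. There are at most $n^{1/4}+1$ other small bands, and together they contribute $O(n^{3/4})=o(I)$.

In a band that is not small, omit $j$ and let $F$ have rows $g(u_i)^T$. The data are $d$ independent $N(0,C)$ vectors, with $C=1+FF^T/d$. Their information is

$$\frac d2\operatorname{tr}\{(C^{-1}\dot C)^2\}=\frac1d\operatorname{tr}(F^TC^{-1}F\,\dot F^TC^{-1}\dot F)+\frac1d\operatorname{tr}\{(F^TC^{-1}\dot F)^2\}.\tag{C.3}$$

Note that $F^TC^{-1}=d(d+F^TF)^{-1}F^T$ and $C^{-1}\le1$. With $\hat\Sigma=F^TF/n$, the first term of (C.3) is at most

$$\sum_i\dot u_i^2\,g'(u_i)^T\hat\Sigma(\hat\Sigma+\tau)^{-1}g'(u_i).$$

Each quadratic form here is $O(\phi)$. Except with probability $C/(h^2n)$, we have $\|\hat\Sigma-\operatorname{Cov}\theta(U)\|\lesssim h\rho$. By Lemma D.2(c), the expectation of the first term is at most $n\mathbb E\{\dot u^2\iota(U)\}+o_h(1)n\phi$.

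Let $P_F$ project onto the column space of $F$. The second term of (C.3) is at most $C\min(1,\rho/\tau)\|P_F\dot F\|_F^2$. Condition on $(u_i)$, and split each $\dot u_i$ into its conditional mean and a centered part. By (C.2),

$$\mathbb E\|P_F\dot F\|_F^2\lesssim\rho(nh^2+M_h).$$

The second term thus has expectation $o_h(1)n\phi$.

All these bounds are uniform in $j$ and $t$. Summing them and using (C.2), we find that the information of the mixture is at most $\{1+o_h(1)\}I$.

*Conclusion.* The van Trees inequality [Gill and Levit (1995)] bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the information of the prior. Use the prior density $R^{-1}\cos^2\{\pi t/(2R)\}$ on $[-R,R]$, whose information is $\pi^2/R^2$. Apply the inequality to finitely many bands, and pass to all bands by martingale convergence of the posterior means. For any $\hat t$ this gives

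$$I\,\mathbb E(\hat t-t)^2\ge\{1+o_h(1)+\pi^2/K_1^2\}^{-1}.$$

Given $\tilde\beta$, let $\hat t$ be $x^T\tilde\beta/x^Tz$ truncated to $[-R,R]$. Since $(x^Tz)^2/I=x^TI_n^+x$, the loss in the theorem with $K=4K_1^2$ is at least $I(\hat t-\sin t)^2=I(\hat t-t)^2+o(1)$. This loss is bounded, so the prior mass outside $\mathcal N_n(\epsilon)$ contributes $o(1)$. Let $n\to\infty$, then $h\to0$, then $K_1\to\infty$. ∎

## Appendix D: Auxiliary results

**Lemma D.1.** *Assume A.1.*

*(a) The density of $b^TZ$ has order $(1-u^2)^{(p-1)/2}$, and $\operatorname{Cov}(Z|b^TZ=u)\ge c(1-u^2)(1-bb^T)$. The function $\mathbb E(Z|b^TZ=u)$ is Lipschitz in $(b,u)$. The matrix $\mathbb E\{w(b^TZ)\operatorname{Cov}(Z|b^TZ)\}$ is Lipschitz in $b$, uniformly over $|w|\le1$.*

*(b) Fix $b$ and take a sample of size $n'\in[n_1,n]$. Then $\sum_i|\tilde V_i|^2\le n'$. If $w$ is constant on slices and $|w|\le1$, then*

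$$n'^{-1}\sum_iw(W_i)\tilde V_i\tilde V_i^T=\mathbb E\{w(W)\operatorname{Cov}(Z|W)\}+o_p(1).$$

*(c) Let $\ell$ be the cell length. If a vector-valued $g$ is within $\ell^s$ of a polynomial of degree less than $r$ on every cell, then $\mathbb E\|\sum_ig(W_i)\tilde V_i^T\|_F^2\lesssim n'\ell^{2s}$.*

*Proof.* Put $\sigma=(1-u^2)^{1/2}$. Given $b^TZ=u$, we have $Z=ub+\sigma y$, where $y$ has density proportional to $f(ub+\sigma y)$ on the unit ball of $b^\perp$. This gives the first two claims in (a).

The mean of $y$ is Lipschitz in $(u,\sigma)$ and is $O(\sigma)$. Its product with $\sigma$ is therefore Lipschitz in $u$, because $(\sigma+\sigma')|\sigma-\sigma'|\le2|u-u'|$. Changing $b$ to $b'$ amounts to a rotation of size $|b-b'|$, which changes $f$ by $O(|b-b'|)$. This completes (a).

Write $V_i=\mathbb E(V_i|W_i)+V_i^\circ$. By (a), applying $\Pi$ to the first part leaves squared Frobenius norm $O(n'\ell^2)$. Also

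$$\mathbb E\|(1-\Pi)V^\circ\|_F^2\lesssim\operatorname{rank}(1-\Pi)\lesssim n'/\log n,$$

conditionally on $(W_i)$. Thus $\|\tilde V-V^\circ\|_F^2=o_p(n')$, and (b) follows from the law of large numbers.

For (c), the sum equals $(\Pi g)^TV$, and $\|\Pi g\|_F^2\le n'\ell^{2s}$. The centered part $V^\circ$ contributes second moment $O(n'\ell^{2s})$. The conditional means contribute $O(n'^2\ell^{2s+2})$, which is smaller. ∎

**Lemma D.2.** *Assume A.1. Let $\theta$ be vector valued, with $\sup|\theta'|=\varrho^{1/2}$ and $\|\theta'\|_{s-1}\le L\varrho^{1/2}$. For $\tau>0$ put*

$$\Sigma=\operatorname{Cov}\theta(U),\qquad\iota(u)=\theta'(u)^T\Sigma(\Sigma+\tau)^{-1}\theta'(u),\qquad\phi=\min(\varrho,\varrho^2/\tau).$$

*The following hold uniformly, and in particular in every dimension.*

*(a) $\iota\lesssim\phi$ and $\mathbb E\{\iota(U)(1-U^2)\}\gtrsim\phi$.*

*(b) $|\theta'(u)|^2-\iota(u)=o(\varrho)$ as $\tau/\varrho\to0$.*

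*(c) If $\tilde\Sigma\ge0$, $\|\tilde\Sigma-\Sigma\|\le\epsilon\varrho$ and $|y-\theta'(u)|\le\epsilon\varrho^{1/2}$, then $y^T\tilde\Sigma(\tilde\Sigma+\tau)^{-1}y=\iota(u)+o(\phi)$ as $\epsilon\to0$.*

*Proof.* The case $\varrho=0$ is trivial, so rescale to $\varrho=1$. The upper bound in (a) follows from $\|\Sigma\|\lesssim1$.

For some unit vector $e$, $\langle e,\theta'\rangle\ge1/2$ on an interval of fixed length. Hence $\|\Sigma\|\gtrsim1$. If $e_1$ is a top eigenvector, then $\iota(u)\gtrsim\phi\langle e_1,\theta'(u)\rangle^2$. Since $\operatorname{Var}\langle e_1,\theta(U)\rangle\gtrsim1$, the function $|\langle e_1,\theta'\rangle|$ is bounded below at some point, and hence on an interval of fixed length. This proves (a).

Take two intervals of length $h$, a distance $h$ apart and within $3h$ of $u$. The difference quotient of the conditional means of $\theta(U)$ over them is $\theta'(u)+O(h^a)$. It also equals $\operatorname{Cov}\{\theta(U),g(U)\}$ for some $g$ with variance at most $C_h$. Therefore

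$$\theta'(u)=\Sigma^{1/2}z+O(h^a),\qquad|z|^2\le C_h.\tag{D.1}$$

For any $S\ge0$ and $y=S^{1/2}z+y_0$,

$$0\le|y|^2-y^TS(S+\tau)^{-1}y\le2\tau|z|^2+2|y_0|^2.\tag{D.2}$$

Letting $\tau\to0$ and then $h\to0$ proves (b).

In (c), replacing $y$ by $\theta'(u)$ costs $O(\epsilon\phi)$. If $\tau\ge\epsilon^{1/2}$, the resolvent identity bounds the remaining difference by $C\epsilon/\tau\lesssim\epsilon^{1/2}\phi$. If $\tau<\epsilon^{1/2}$, use $\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|\le\epsilon^{1/2}$ in (D.1). By (D.2), both quadratic forms are then $|\theta'(u)|^2+o(1)$. ∎

**Lemma D.3.** *In design R, conditions R.1 and R.2 imply A.3 with $v_j=\lambda_j+1/N$ and a constant depending only on $L_1$.*

*Proof.* By R.1, $|\psi_j(t)|^2\lesssim d_j$. The covariance bound then gives $\operatorname{Var}\{X(t)|Z\}\lesssim\sum_jd_j\lambda_j\lesssim1$ for almost every $t$. Thus $\mathbb E\{Y(T)^4|T,Z\}$ is bounded.

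Write $\varepsilon_j=P_jX+N^{-1}\sum_lw_{lj}$, where $w_{lj}$ is $Y(T_l)\psi_j(T_l)$ centered given $(X,Z)$. The two parts are uncorrelated, and the $w_{lj}$ are conditionally independent over $l$. Given $Z$, orthonormality yields

$$\operatorname{Var}\sum_j\langle w_{lj},h_j\rangle\lesssim\sum_j|h_j|^2,\qquad\mathbb E|w_{lj}|^2\ge d_j/L_1.$$

These give the first two inequalities of A.3. For the third, $\mathbb E|P_jX|^4\lesssim(d_j\lambda_j)^2$ and

$$\mathbb E\Big|N^{-1}\sum_lw_{lj}\Big|^4\le3N^{-2}\mathbb E|w_{1j}|^4\lesssim(d_j/N)^2.\qquad∎$$
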